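\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}

\begin{document}

\title{The convex sets on which the Ky Fan minimax inequality holds for quasiequilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the compact convex subsets of a locally convex space on which the Ky Fan minimax inequality extends to moving constraints, without joint continuity of the bifunction and without any condition coupling it with the constraint map.
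For bifunctions that are upper semicontinuous in the first variable and convex in the second, quasiequilibria always exist if and only if the cone of feasible directions is finitely generated at every point that is not extreme.
This covers polytopes, finite dimensional strictly convex bodies and all planar sets.
On every other set, including the circular cylinder and each infinite dimensional compact convex set, existence fails with a positive gap, already for the minimization of a lower semicontinuous convex function over a continuously translated segment.
In finite dimension the same condition decides when open sections can replace open graphs in the Shafer--Sonnenschein theorem.
For separately continuous bifunctions the minimax inequality holds on every finite dimensional domain, and the condition decides whether its supremum is always attained.
\end{abstract}

\section{Introduction}

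The minimax inequality of Ky Fan \cite{Fa72} asks little of the data.
Let $C$ be a compact convex set and let $f:C\times C\to\R$ vanish on the diagonal.
If $f$ is upper semicontinuous in the first variable and quasiconvex in the second, then some $x\in C$ satisfies $f(x,y)\ge0$ for all $y\in C$.
The two regularity assumptions concern one variable at a time, and the shape of $C$ plays no role.

In a quasiequilibrium problem both $x$ and $y$ must belong to a set $K(x)$ that moves with $x$.
This model goes back to impulse control \cite{BeGoLi73,Mo76} and contains quasivariational inequalities and generalized Nash games.
Existence theorems usually pay for the moving constraint in one of two ways.
Some impose a condition on both variables together, typically that $\{(x,y):f(x,y)<0\}$ be open \cite{CoZu18,Cu97,ShSo75}.
Others couple $f$ with $K$, by assuming that $\{x:\inf_{y\in K(x)}f(x,y)\ge0\}$ is closed \cite{Au93} or that $x\mapsto\{y\in K(x):f(x,y)<0\}$ is lower semicontinuous \cite{Cu95}.
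Without such conditions one can still solve a problem with enlarged constraints \cite{CaGi16}.

Castellani, Giuli and Pappalardo \cite{CGP} asked for assumptions on $f$ that can be checked apart from those on $K$.
They proved that separate semicontinuity suffices when $C$ is a polytope.
On other domains they needed either an extension of $f$ beyond $C$ or constraint sets of full dimension, and they showed that their argument for polytopes breaks down on a disc.
This leaves open whether the existence theorem itself breaks down, and on which sets.

The purpose of this paper is to answer that question for all compact convex subsets of locally convex spaces.
The theorem holds on $C$ exactly when $C$ is polyhedral at each point that is not extreme (Theorem \ref{th:main}).
Thus it is true on the disc and on Euclidean balls, and false on a circular cylinder.
It is also false on every infinite dimensional set, so the finite dimensional setting of \cite{CGP} is forced.
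The counterexamples use only a segment that is translated continuously and a bifunction $h(y)-h(x)$ with $h$ convex and lower semicontinuous.

Section 2 fixes the terminology and proves three lemmas on convex sets.
Section 3 contains the existence theorems, which we give for any finite number of players.
Section 4 proves the characterization and determines what happens when either regularity assumption on the bifunction is weakened.

\section{Basic concepts}

Let $\Phi:X\rightrightarrows Y$ be a set-valued map between topological spaces, with graph $\gph\Phi$.
Its lower sections are the sets $\{x:y\in\Phi(x)\}$.
It is lower semicontinuous if $\{x:\Phi(x)\cap\Omega\ne\emptyset\}$ is open for each open $\Omega\subseteq Y$, which is the case when the lower sections are open.
A property holds \emph{on} $Z\subseteq X$ if it holds for the restriction of $\Phi$ to $Z$.
If $X=Y$ we put $\fix\Phi:=\{x:x\in\Phi(x)\}$.
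Interior and boundary relative to a set $C$ are written $\inte_C$ and $\partial_C$, and $\ri C$ is the interior of $C$ in its affine hull $\aff C$.

Besides the Brouwer fixed point theorem and standard convex analysis \cite{Ro70}, we use the following two results, taken from \cite[Theorem 3.1$'''$]{Mi56} and \cite{Ro74}.

\medskip
\noindent{\bf Michael selection Theorem.}
\emph{If $X$ is a metric space and $\Phi:X\rightrightarrows\R^n$ is lower semicontinuous with nonempty convex values, then $\Phi$ has a continuous selection.}
\medskip

The selection can be made to pass through any given $(x,y)\in\gph\Phi$, because replacing the single value $\Phi(x)$ by $\{y\}$ preserves lower semicontinuity.

\medskip
\noindent{\bf Rosenthal $\ell_1$ Theorem.}
\emph{A bounded sequence in a real normed space has a subsequence $(p_k)$ which either is weakly Cauchy or satisfies $\|\sum\theta_kp_k\|\ge\kappa\sum|\theta_k|$ for some $\kappa>0$ and all finitely supported $(\theta_k)$.}
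\medskip

Throughout, $E$ is a real Hausdorff locally convex space with dual $E^*$.
Let $C\subseteq E$ be convex.
The cone of feasible directions at $y\in C$ is
\[
T_C(y):=\{\theta(c-y):\theta\ge0,\ c\in C\};
\]
no closure is taken.
We say that $C$ is \emph{polyhedral at} $y$ if this cone is finitely generated.
If $y'$ lies strictly between two points $y,c\in C$, then $T_C(y')$ contains the line $\R(y-c)$, and $y'-c$ belongs to this line. Hence
\begin{equation}\label{eq:cone}
T_C(y')=T_C(c)+\R(y-c).
\end{equation}

\begin{definition}
A nonempty compact convex set is \emph{chordally polyhedral} if it is polyhedral at each of its points that is not extreme.
\end{definition}

Such a set is finite dimensional: either it is a singleton, or it has a point $y$ that is not extreme, and $C\subseteq y+T_C(y)$.

\begin{example}\label{ex:sets}
Polytopes are chordally polyhedral.
So are the compact sets in $\R^n$ that are strictly convex, meaning that all points outside $\ri C$ are extreme.
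So is every compact convex set of dimension two, since at a point that is not extreme its cone is a plane or a closed half-plane.
The class is stable under nonempty finite intersections, because $T_{C\cap C'}(y)=T_C(y)\cap T_{C'}(y)$.

A circular cylinder and a truncated circular cone in $\R^3$ are not chordally polyhedral.
Neither is the set of positive semidefinite matrices of order at least three with unit trace, whose cone at $\operatorname{diag}(1/2,1/2,0,\dots,0)$ is not closed.
\end{example}

A set $W\subseteq C$ is \emph{radially open} in $C$ if, for all $y\in W$ and $c\in C$, we have $y+\theta(c-y)\in W$ for all small $\theta>0$.
Open subsets of $C$ have this property.
So do the strict sublevel sets of any convex function $C\to\R$, continuous or not.

\begin{lemma}\label{le:polytope}
Let $C$ be polyhedral at $y$, and let $W\ni y$ be convex and radially open in $C$.
Then $W$ contains a polytope which is a neighborhood of $y$ in $C$.
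\end{lemma}
\noindent{\bf Proof.}
Let $v_1,\dots,v_r$ generate $T_C(y)$, scaled so that $y+v_j\in W$, and let $|\cdot|$ be a norm on their span.
By Carath\'eodory's theorem each $v\in T_C(y)$ is a nonnegative combination of a linearly independent subfamily.
There are finitely many subfamilies, so the sum of the coefficients is at most $M|v|$, with $M>0$ independent of $v$.
Thus $\conv\{y,y+v_1,\dots,y+v_r\}$ contains every $c\in C$ with $|c-y|\le1/M$.
\qed

\begin{remark}\label{re:product}
By Lemma \ref{le:polytope} and compactness, a compact convex set which is polyhedral at all its points is a polytope.
It follows that a product $C_1\times C_2$, with neither factor a singleton, is chordally polyhedral only if both factors are polytopes.
Indeed $(y_1,y_2)$ is not extreme as soon as one coordinate is not, and the cone at this point is $T_{C_1}(y_1)\times T_{C_2}(y_2)$.
\end{remark}

The next lemma is a form of the characterization of polyhedral cones by their planar projections, due to Mirkil \cite{Mir57} and Klee \cite{Kl59}.
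We include a proof because our cones need not be closed.

\begin{lemma}\label{le:mirkil}
Let $T\subseteq\R^n$ be a convex cone containing $0$ which is not finitely generated.
There are linear functionals $\ell,m$ such that
\begin{enumerate}
\item[\rm i)] $\ell\ge0$ on $T$,
\item[\rm ii)] $m\le0$ on $T\cap\ker\ell$,
\item[\rm iii)] for each $t>0$ there is $v\in T$ with $tm(v)-\ell(v)>0$.
\end{enumerate}
\end{lemma}
\noindent{\bf Proof.}
We first show that a convex cone $S\ni0$ is finitely generated if $S+\R s$ is closed for all $s\in S$.
We use induction on $\dim S$, the case of dimension zero being trivial.
Taking $s=0$ shows that $S$ is closed.

Suppose that $S$ contains a line $\R s$.
Then $S=\R s+S'$ with $S':=S\cap s^\perp$, and $S'+\R s'=(S+\R s')\cap s^\perp$ is closed for $s'\in S'$.
By induction $S'$ is finitely generated, and so is $S$.

In general, let $s\in S\setminus\{0\}$.
The cone $T_S(s)=S+\R s$ has the same dimension as $S$ and contains a line.
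It inherits the hypothesis, since $S+\R s+\R s'=S+\R(s+s')$ for $s'\in S$.
By the previous case $S$ is polyhedral at $s$.
Lemma \ref{le:polytope} now covers the compact set of unit vectors of $S$ by finitely many polytopes contained in $S$, and their vertices generate $S$.

Assume that no pair $\ell,m$ exists.
Write $V^*$ for the cone of functionals that are nonnegative on $V$, and put $S:=T^*$.
If $\ell\in S$ and $-m\in(T\cap\ker\ell)^*$, then iii) fails, so $\ell-tm\in S$ for some $t>0$ and $-m\in S+\R\ell$.
The opposite inclusion being obvious, we obtain
\[
S+\R\ell=(T\cap\ker\ell)^*,\qquad\forall\ell\in S.
\]
These cones are closed.
Hence $S$ is finitely generated, and so is $\cl T=S^*$.
Passing to dual cones gives $(\cl T)\cap\ker\ell=\cl(T\cap\ker\ell)$ for all $\ell\in S$.
Each point of the polyhedral cone $\cl T$ lies in the relative interior of a face of this form, and a convex set contains the relative interior of its closure.
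So $T=\cl T$ is finitely generated, a contradiction.
\qed
\medskip

In infinite dimension we need a different tool.
For a nonempty compact convex $C\subseteq E$, let $\|\cdot\|_C$ be the Minkowski functional of $C-C$.
It is a norm on the span of $C-C$, and by the bipolar theorem
\begin{equation}\label{eq:norm}
\|v\|_C=\sup_{\varphi\in B}\varphi(v),\qquad B:=\{\varphi\in E^*:|\varphi|\le1\mbox{ on }C-C\}.
\end{equation}
When $C$ is a dual ball with its weak$^*$ topology, the following lemma is the Josefson--Nissenzweig theorem \cite{Jo75,Ni75}.
The proof for general $C$ adapts the approach of Hagler and Johnson \cite{HaJo77} and the convex block argument of Bourgain (see \cite{Pf10}).

\begin{lemma}\label{le:JN}
Every infinite dimensional compact convex set $C\subseteq E$ contains a convergent sequence $c_k\to c$ with $\inf_k\|c_k-c\|_C>0$.
\end{lemma}
\noindent{\bf Proof.}
We may assume $0\in C$, so that $C\subseteq C-C$.
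Every element of $E^*$ is a multiple of an element of $B$.
By compactness, a sequence $(p_k)$ in $C$ therefore converges if and only if $(\varphi(p_k))$ converges for all $\varphi\in B$.

Call a sequence separated if the mutual $\|\cdot\|_C$-distances of its terms are bounded away from zero.
A convergent separated sequence proves the lemma, after deleting at most one term.
The unit ball $C-C$ is not totally bounded for $\|\cdot\|_C$.
Hence neither is $C$, and $C$ contains a separated sequence $(p_k)$.
If it has a weakly Cauchy subsequence we are done.
Otherwise we may assume that it satisfies the second alternative of the Rosenthal theorem.

A \emph{block sequence} of $(p_k)$ is a sequence $u_j\in\conv\{p_k:k\in I_j\}$, where the $I_j$ are finite and $\max I_j<\min I_{j+1}$.
All block sequences of $(p_k)$ are separated, so we may assume that none of them converges.
For a sequence $u$ in $C$ put
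\[
\delta(u):=\sup_{\varphi\in B}\Big(\limsup_j\varphi(u_j)-\liminf_j\varphi(u_j)\Big).
\]
This number ignores finitely many terms and does not increase on passing to block sequences.
Let $s^0:=(p_k)$, and choose recursively a block sequence $s^j$ of $s^{j-1}$ such that $\delta(s^j)<\delta(u)+1/j$ for every block sequence $u$ of $s^{j-1}$.
The diagonal $s:=(s^j_j)_{j\ge1}$ is a block sequence of $(p_k)$ and, apart from finitely many terms, of every $s^j$.
Consequently all block sequences $u$ of $s$ satisfy $\delta(u)=\delta(s)=:\delta>0$.

We now construct infinite sets $N_\sigma\subseteq\N$ for $\sigma\in\{-1,1\}^n$ and functionals $\varphi_n\in B$, starting from $N_\emptyset:=\N$.
Suppose that the sets of level $n-1$ are given.
Take a block sequence $u$ of $s$ each of whose terms is the mean of $2^{n-1}$ terms of $s$, with one index from each $N_\sigma$.
Put $\varepsilon:=2^{-n-2}\delta$ and choose $\varphi_n\in B$ with
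\[
\limsup_j\varphi_n(u_j)-\liminf_j\varphi_n(u_j)>\delta-\varepsilon.
\]
Let $\alpha_n$ and $\beta_n$ be the lower and the upper limit of $(\varphi_n(s_k))_k$.
Then $\delta-\varepsilon<\beta_n-\alpha_n\le\delta$, and therefore
\[
\limsup_j\varphi_n(u_j)>\beta_n-\varepsilon,\qquad\liminf_j\varphi_n(u_j)<\alpha_n+\varepsilon.
\]
The upper limit of a mean is at most the mean of the upper limits, and none of the latter exceeds $\beta_n$.
Hence the upper limit of $\varphi_n(s_k)$ along each $N_\sigma$ exceeds $\beta_n-2^{n-1}\varepsilon=\beta_n-\delta/8$.
The same reasoning applies to lower limits, so the sets
\begin{align*}
N_{(\sigma,1)}&:=\{k\in N_\sigma:\varphi_n(s_k)>\beta_n-\delta/8\},\\
N_{(\sigma,-1)}&:=\{k\in N_\sigma:\varphi_n(s_k)<\alpha_n+\delta/8\}
\end{align*}
are infinite.
The two thresholds differ by more than $\delta/2$.

For each $\sigma$ let $v_\sigma$ be a term of $s$ with index in $N_\sigma$.
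For $i\le n$ define points of $C$ by
\[
b^n:=2^{-n}\sum_{\sigma\in\{-1,1\}^n}v_\sigma,\qquad
b^n_i:=2^{-n}\sum_{\sigma\in\{-1,1\}^n}(1+\sigma_i)v_\sigma.
\]
By construction $\varphi_i(b^n_i-b^n)\ge\delta/4$.
The functions $\sigma\mapsto\sigma_i$ are orthonormal for the uniform probability on $\{-1,1\}^n$, so Bessel's inequality gives $\sum_{i\le n}\varphi(b^n_i-b^n)^2\le1$ for all $\varphi\in B$.
Let $c$ and $c_i$ be the limits of $b^n$ and $b^n_i$ along a fixed free ultrafilter on $\N$.
Then $\|c_i-c\|_C\ge\delta/4$, while $\sum_i\varphi(c_i-c)^2\le1$ for all $\varphi\in B$.
In particular $c_i\to c$.
\qed

\section{Existence results}

Let $C\subseteq E$ be nonempty, compact and convex.
By a bifunction we always mean a function $f:C\times C\to\R$ that vanishes on the diagonal, and we associate with it the map
\[
F(x):=\{y\in C:f(x,y)<0\}.
\]
Given $K:C\rightrightarrows C$, the quasiequilibrium problem is
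\begin{equation}\label{eq:qep}
\mbox{find }x\in\fix K\mbox{ such that }F(x)\cap K(x)=\emptyset.
\end{equation}
It is solvable exactly when the minimax inequality
\begin{equation}\label{eq:minimax}
\sup_{x\in\fix K}\ \inf_{y\in K(x)}f(x,y)\ge0
\end{equation}
holds and the supremum is attained.
We call $K$ \emph{admissible} if it is lower semicontinuous, its values are nonempty and convex, and $\fix K$ is closed.
These are the standing assumptions of \cite{CGP}.

In this section $C$ is finite dimensional, and it costs nothing to treat several players at once.
An \emph{abstract economy} consists of nonempty compact convex sets $C_i\subseteq\R^{n_i}$, $i=1,\dots,N$, with product $C$, and of maps $K_i,P_i:C\rightrightarrows C_i$ with $x_i\notin P_i(x)$ for all $x$.
We put $K(x):=\prod_iK_i(x)$; if $K$ is admissible, each $K_i$ is lower semicontinuous with nonempty convex values.
An equilibrium is a point $x\in\fix K$ such that $P_i(x)\cap K_i(x)=\emptyset$ for all $i$.
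Problem (\ref{eq:qep}) is the case $N=1$, $P_1=F$.

We begin with a variant of \cite[Theorem 3.1]{CGP}, from which we take the idea of treating the interior and the boundary of $\fix K$ differently.

\begin{proposition}\label{pr:glue}
Let $K$ be admissible and suppose that, for each $i$,
\begin{enumerate}
\item[\rm i)] $P_i$ is convex-valued and lower semicontinuous on $\fix K$,
\item[\rm ii)] if $x\in\partial_C\fix K$ and $P_i(x)\cap K_i(x)\ne\emptyset$, there is $y\in K_i(x)$ such that $\gph P_i$ contains a neighborhood of $(x,y)$ in $\fix K\times C_i$.
\end{enumerate}
Then there is an equilibrium $x$ such that either $x\in\partial_C\fix K$ or all the sets $P_i(x)$ are empty.
\end{proposition}
\noindent{\bf Proof.}
Let $s^0=(s^0_1,\dots,s^0_N)$ be a continuous selection of $K$.
By the Brouwer theorem $\fix K\ne\emptyset$.
Suppose that the conclusion is false.
We claim that for each $x\in\fix K$ there are a player $i$, an open neighborhood $U$ of $x$ in $C$ and a continuous $s:U\to C_i$ with
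\begin{equation}\label{eq:local}
s(x')\in P_i(x')\ \mbox{ on }U\cap\fix K,\qquad s(x')\in K_i(x')\ \mbox{ on }U\setminus\fix K.
\end{equation}
If $x\in\inte_C\fix K$, some $P_i$ is nonempty at $x$, hence on an open neighborhood $U\subseteq\fix K$, and the Michael theorem provides $s$.
If $x\in\partial_C\fix K$, then ii) applies to some $i$.
A continuous selection of $K_i$ through $(x,y)$ then satisfies (\ref{eq:local}) on a small $U$.

Choose finitely many such triples $(i_j,U_j,s_j)$, $j\ge1$, with the $U_j$ covering $\fix K$.
Take continuous functions $\lambda_j\ge0$ on $C$, with supports contained in $U_j$, whose sum is positive on $\fix K$.
Let $\lambda_0(x)$ be the distance from $x$ to $\fix K$, and define
\[
g_i(x):=\frac{x_i+\lambda_0(x)s^0_i(x)+\sum_{j:i_j=i}\lambda_j(x)s_j(x)}{1+\lambda_0(x)+\sum_{j:i_j=i}\lambda_j(x)}.
\]
The continuous map $g=(g_1,\dots,g_N):C\to C$ has a fixed point $x$.
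If $x\notin\fix K$, then $\lambda_0(x)>0$ and each $x_i$ is a convex combination of points of $K_i(x)$, which is absurd.
So $x\in\fix K$, $\lambda_0(x)=0$ and $\lambda_j(x)>0$ for some $j\ge1$.
For $i=i_j$ the point $x_i$ is then a convex combination of points of $P_i(x)$, contrary to $x_i\notin P_i(x)$.
\qed

\begin{theorem}\label{th:existence}
Let $K$ be admissible and suppose that, for each $i$,
\begin{enumerate}
\item[\rm i)] $P_i$ has convex values and open lower sections on $\fix K$,
\item[\rm ii)] $P_i(x)$ is radially open in $C_i$ for all $x\in\partial_C\fix K$,
\item[\rm iii)] for all $x\in\partial_C\fix K$, either $K_i(x)$ is a singleton or $C_i$ is polyhedral at some point of $K_i(x)$.
\end{enumerate}
Then the conclusion of Proposition \ref{pr:glue} holds.
Condition {\rm iii)} is automatic when $C_i$ is chordally polyhedral.
\end{theorem}
\noindent{\bf Proof.}
Only condition ii) of Proposition \ref{pr:glue} needs checking.
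Let $x\in\partial_C\fix K$ and $y\in P_i(x)\cap K_i(x)$.
The set $K_i(x)$ contains the distinct points $x_i$ and $y$, so $C_i$ is polyhedral at some $c\in K_i(x)$.
If $y\ne c$, we move $y$ slightly towards $c$.
It stays in $P_i(x)\cap K_i(x)$ by ii), and by (\ref{eq:cone}) we may thus assume that $C_i$ is polyhedral at $y$.

Lemma \ref{le:polytope} gives a polytope $Q\subseteq P_i(x)$ which is a neighborhood of $y$ in $C_i$.
By i), for all $x'\in\fix K$ near $x$ the set $P_i(x')$ contains the vertices of $Q$, hence $Q$.
This is the required condition.

For the last assertion, a convex subset of $C_i$ with two points contains a point that is not extreme in $C_i$.
\qed

\begin{remark}
Let $N=1$.
If $K(x)=C$ for all $x$, conditions ii) and iii) are void and we recover the Ky Fan inequality in $\R^n$.
If $C$ is a polytope, we recover \cite[Theorem 3.3]{CGP}.
The use of finitely many vertices comes from the open graph theorem for polytopes \cite{BePaRa76}.
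The difference is that openness of the graph is needed at only one point of $F(x)\cap K(x)$, and that this point can be moved along a chord.
For this reason the failure of the open graph theorem on the disc \cite[Example 3.3]{CGP} does not affect existence.
\end{remark}

If attainment is not required, separate continuity suffices on every domain.

\begin{theorem}\label{th:value}
Let $C\subseteq\R^n$ and let $K$ be admissible.
If $f$ is separately continuous and quasiconvex in its second variable, then (\ref{eq:minimax}) holds.
\end{theorem}
\noindent{\bf Proof.}
Otherwise there is $\varepsilon>0$ such that the convex set $L(x):=\{y\in C:f(x,y)<-\varepsilon\}$ meets $K(x)$ for all $x\in\fix K$.
Fix such an $x$.
The nonempty compact convex set $M:=\{y\in C:f(x,y)\le-\varepsilon\}$ omits $x$, so some $p\in\R^n$ satisfies $\langle p,y-x\rangle<0$ on $M$.
We claim that $\langle p,y-x'\rangle<0$ for all $x'$ near $x$ and all $y\in L(x')$.

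If not, there are $x_k\to x$ and $y_k\in L(x_k)$ with $y_k\to y$ and $\langle p,y-x\rangle\ge0$, so that $y\notin M$.
Being nonempty and open in $C$, the set $L(x)$ contains a simplex $\Delta$ with $\aff\Delta=\aff C$.
Let $b\in\ri\Delta$ and $\theta\in(0,1)$.
For large $k$ the vertices of $\Delta$ belong to $L(x_k)$, and
\[
\theta b+(1-\theta)y=\theta\Big(b+\frac{1-\theta}{\theta}(y-y_k)\Big)+(1-\theta)y_k\in\conv(\Delta\cup\{y_k\})\subseteq L(x_k).
\]
Letting $k\to\infty$ gives $f(x,\theta b+(1-\theta)y)\le-\varepsilon$.
Letting $\theta\to0$ gives $y\in M$, and this contradiction proves the claim.

A partition of unity now yields a continuous $p:\fix K\to\R^n$ such that
\[
L(x)\subseteq P(x):=\{y\in C:\langle p(x),y-x\rangle<0\},\qquad\forall x\in\fix K.
\]
Put $P(x):=\emptyset$ elsewhere.
The graph of $P$ is open in $\fix K\times C$, so Proposition \ref{pr:glue} gives $x\in\fix K$ with $P(x)\cap K(x)=\emptyset$.
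This contradicts $L(x)\cap K(x)\ne\emptyset$.
\qed
\medskip

The approximate solutions given by Theorem \ref{th:value} satisfy the original constraint $x\in K(x)$.
Those of \cite[Theorem 2.4]{CaGi16}, obtained under weaker assumptions, refer to an enlargement of $K$.

\section{Characterization results}

A \emph{moving segment} is a map $K:C\rightrightarrows C$ of the form $K(x)=v(x)+[-e,e]$, where $e\in E$ is fixed and $v:C\to E$ is continuous.
It is lower semicontinuous and has closed graph, so it is admissible.
The following is the main result of the paper.

\begin{theorem}\label{th:main}
For a nonempty compact convex subset $C$ of a Hausdorff locally convex space the following are equivalent.
\begin{enumerate}
\item[\rm a)] $C$ is chordally polyhedral.
\item[\rm b)] Problem (\ref{eq:qep}) is solvable whenever $K$ is admissible and $F$ has open lower sections and convex, radially open values.
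\item[\rm c)] Problem (\ref{eq:qep}) is solvable whenever $K$ is admissible and $f$ is upper semicontinuous in the first variable and convex in the second.
\item[\rm d)] Inequality (\ref{eq:minimax}) holds whenever $K$ is a moving segment and $f(x,y)=h(y)-h(x)$, with $h:C\to\R$ convex and lower semicontinuous.
\end{enumerate}
In particular, {\rm b)}, {\rm c)} and {\rm d)} fail on every infinite dimensional $C$.
If $C\subseteq\R^n$, the list can be continued as follows.
\begin{enumerate}
\item[\rm e)] Inequality (\ref{eq:minimax}) holds whenever $K$ is a moving segment and $f(x,y)=\langle A(x),y-x\rangle$, with $A:C\to\R^n$, is upper semicontinuous in $x$.
\item[\rm f)] Problem (\ref{eq:qep}) is solvable whenever $K$ is a moving segment and $f$ is separately continuous and convex in the second variable.
\end{enumerate}
\end{theorem}

The mechanism behind the necessity of a) can be seen in three dimensions.

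\begin{example}\label{ex:cylinder}
Let $C:=\{x\in\R^3:x_1^2\le x_2\le1,\ |x_3|\le1\}$ and write $t_+:=\max\{t,0\}$.
Define
\[
K(x):=\big\{\big((x_3)_+,(x_3)_+^2\big)\big\}\times[-1,1],\qquad
h(x):=\max\Big\{-x_3,\ x_3-2+\frac{4x_1^2}{x_2}\Big\},
\]
where $0/0:=0$.
The function $h$ is bounded, convex and lower semicontinuous.
The fixed points of $K$ are the points $x=(t_+,t_+^2,t)$ with $|t|\le1$.
On $K(x)$ we have $h(y)=-y_3$ if $t\le0$, and $h(y)=y_3+2$ if $t>0$.
The minimizer jumps from one end of the segment to the other, and $h(x)\ge1+\min_{K(x)}h$ at every fixed point.
\end{example}

We show that this configuration is present in every set that violates a).

\begin{proposition}\label{pr:obstruction}
Suppose that $C$ is not chordally polyhedral.
After a translation of $C$, there are $e\in E$, $z\in E^*$ with $z(e)=1$, a continuous $q:\R\to\ker z$ and a lower semicontinuous convex $\psi:C\to\R$ such that
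\begin{enumerate}
\item[\rm i)] $q(t)=0$ for $t\le0$, and $q(t)+[-e,e]\subseteq C$ for all $t$,
\item[\rm ii)] $\psi$ is constant on each segment $q(t)+[-e,e]$, with value $0$ if $t\le0$ and at least $1$ if $0<t\le1$.
\end{enumerate}
If $C\subseteq\R^n$, there are moreover linear functionals $a_t$, depending continuously on $t>0$, such that
\begin{enumerate}
\item[\rm iii)] $a_t(e)=0$, $a_t(q(t))=1$, and for each $y\in C$ there is $t_y>0$ with $a_t(y)\le0$ for $0<t<t_y$.
\end{enumerate}
\end{proposition}
\noindent{\bf Proof.}
\emph{Finite dimension.}
Translate $C\subseteq\R^n$ so that $0\in C$ is not extreme and $T_C(0)$ is not finitely generated.
Choose $e\ne0$ with $\pm2e\in C$, and $z$ with $z(e)=1$.
Apply Lemma \ref{le:mirkil} to $T_C(0)$ and put $\ell_t:=tm-\ell$.
Since $\pm e\in T_C(0)$, we have $\ell(e)=0$ and then $m(e)=0$.

For each $k\ge1$ there is $c_k\in C$ with $\ell_{1/k}(c_k)>0$.
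Then $m(c_k)>0$, and so $\ell_t(c_k)>0$ for all $t\ge1/k$.
Let $\chi(s):=\exp(-1/s)$ for $s>0$ and $\chi(s):=0$ otherwise.
Put $M:=\max_C|z|$, fix $0<\varepsilon\le1/(2+M)$ and define
\[
q(t):=\varepsilon\sum_{k\ge1}2^{-k}\chi(t-1/k)\big(c_k-z(c_k)e\big).
\]
This curve is continuous, lies in $\ker z$ and vanishes for $t\le0$.
For $|r|\le1$, the point $q(t)+re$ is a nonnegative combination of the $c_k$ and of one of $\pm2e$, with total weight at most $\varepsilon+(1+\varepsilon M)/2\le1$.
As $C$ is closed, convex and contains $0$, i) follows.

For $t>0$ the terms with $1/k<t$ contribute positively to $\ell_t(q(t))$ and the others vanish.
So we can define $a_t:=\ell_t/\ell_t(q(t))$, a positive multiple of $\ell_t$.
Let $y\in C$.
If $\ell(y)>0$, then $\ell_t(y)<0$ for small $t$.
If $\ell(y)=0$, then $m(y)\le0$ and $\ell_t(y)\le0$ for all $t>0$.
This proves iii).
It also shows that
\[
\psi(y):=\max\Big\{0,\ \sup_{0<t\le1}a_t(y)\Big\}
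\]
is finite on $C$, because $t\mapsto a_t(y)$ is continuous on $(0,1]$ and nonpositive near $0$.
The function $\psi$ is convex and lower semicontinuous, and ii) follows from iii).

\emph{Infinite dimension.}
Take $c_k\to c$ from Lemma \ref{le:JN} and two distinct points $b,b'\in C$.
Put $w_k:=(c_k-c)/2$ and $e:=(b-b')/8$, and move the origin to $c/2+(b+b')/4$.
Then $C$ contains $[-2e,2e]$ and all the segments $w_k+[-2e,2e]$.
Choose $z\in E^*$ with $z(e)=1$ and let $d_k:=w_k-z(w_k)e$.
Since $z(w_k)\to0$, after dropping finitely many terms there is $\rho\in(0,1]$ such that
\[
d_k\in\ker z,\qquad d_k\to0,\qquad d_k+[-e,e]\subseteq C,\qquad\|d_k\|_C\ge\rho.
\]
By (\ref{eq:norm}) there are $\varphi_k\in B$ with $\varphi_k(d_k)\ge\rho/2$.
Passing to a subsequence, we may assume $|\varphi_k(d_{k+1})|\le\rho^2/16$.

Consider $v=\theta d_k+(1-\theta)d_{k+1}$ with $\theta\in[0,1]$.
If $\theta\ge\rho/4$, then $\|v\|_C\ge\varphi_k(v)\ge\rho^2/16$.
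If $\theta\le\rho/4$, then $\|v\|_C\ge\rho-\theta\|d_k-d_{k+1}\|_C\ge3\rho/4$.
In both cases $\|v\|_C\ge\rho^2/16$.

Let $q(1/k):=d_k$, let $q$ be affine on each interval $[1/(k+1),1/k]$, and put $q(t):=d_1$ for $t\ge1$ and $q(t):=0$ for $t\le0$.
Then $q$ is continuous and satisfies i).
The function
\[
\psi(y):=16\rho^{-2}\,\|y-z(y)e\|_C
\]
is finite and convex on $C$, is lower semicontinuous by (\ref{eq:norm}), and satisfies ii).
\qed
\medskip

\noindent{\bf Proof of Theorem \ref{th:main}.}
If a) holds, then $C$ is finite dimensional and carries the Euclidean topology, so b) follows from Theorem \ref{th:existence}.
Statement c) is a special case of b), and it implies d), e) and f).

Suppose that a) fails, and take the objects of Proposition \ref{pr:obstruction}.
Consider the moving segment
\[
K(x):=q(z(x))+[-e,e].
\]
Since $z(q(t)+re)=r$, its fixed points are exactly
\[
x_t:=q(t)+te,\qquad-1\le t\le1,
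\]
and $K(x_t)=q(t)+[-e,e]$.

\emph{Failure of} d).
Let $h:=\max\{-z,\ z-2+4\psi\}$.
For $r,t\in[-1,1]$, property ii) gives
\[
h(q(t)+re)=\begin{cases}-r&\mbox{if }t\le0,\\ r-2+4\psi(q(t))&\mbox{if }t>0.\end{cases}
\]
Hence $\min_{y\in K(x_t)}\big(h(y)-h(x_t)\big)=-1-|t|$, and the left side of (\ref{eq:minimax}) equals $-1$.

\emph{Failure of} e).
Let $C\subseteq\R^n$, identify functionals with vectors, and put $R:=2\max_{x,y\in C}z(y-x)$.
If $z(x)\le0$, define $A(x):=-z$.
If $t:=z(x)>0$, define
\[
\lambda(x):=\min\{1,(2a_t(x)-1)_+\},\qquad A(x):=-z+2\lambda(x)(z+Ra_t).
\]
Let $f(x,y):=\langle A(x),y-x\rangle$ and fix $y\in C$.
If $0<t=z(x)<t_y$ and $\lambda(x)>0$, then $a_t(y)\le0$ and $a_t(x)>1/2$, so $z(y-x)+Ra_t(y-x)\le0$.
Therefore
\begin{equation}\label{eq:upper}
f(x,y)\le-z(y-x)\ \mbox{ if }z(x)<t_y,\quad\mbox{with equality if }z(x)\le0.
\end{equation}
So $f(\cdot,y)$ is upper semicontinuous at the points where $z$ vanishes.
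At all other points $A$ is continuous.
Finally, $\langle A(x_t),e\rangle$ equals $-1$ for $t\le0$, and equals $1$ for $t>0$ because $\lambda(x_t)=1$.
Once more $\min_{y\in K(x_t)}f(x_t,y)=-1-|t|$.

\emph{Failure of} f).
With the same $f$, put
\[
g(x,y):=\max\{f(x,y),\ -z(y-x)-2|z(x)|\}.
\]
This function vanishes on the diagonal and is continuous and convex in $y$.
It is continuous in $x$ where $z(x)\ne0$.
By (\ref{eq:upper}) we have $|g(x,y)+z(y-x)|\le2|z(x)|$ whenever $z(x)<t_y$, so it is also continuous in $x$ where $z(x)=0$.
For $t\le0$ we have $e\in K(x_t)$ and $g(x_t,e)=t-1<0$.
For $t>0$ we have $q(t)\in K(x_t)$ and $g(x_t,q(t))=-t<0$.
Thus the problem with data $g$ and $K$ has no solution.
\qed

\begin{remark}
Strong extra assumptions do not remove the obstruction.
The bifunction in d) satisfies $f(x,y)+f(y,x)=0$, so it is monotone, and it is concave in $x$.
In finite dimension the curve $q$ is of class $C^\infty$, and its Lipschitz constant tends to zero with $\varepsilon$.
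\end{remark}

\begin{remark}
The data in f) satisfy the hypotheses on $F$ and $K$ in \cite[Theorem 3.3]{CGP}.
Together with Theorem \ref{th:existence}, this shows that ``polytope'' can be replaced there by ``chordally polyhedral'', and by nothing weaker.
In the same way, the closedness of $\{x:\inf_{y\in K(x)}f(x,y)\ge0\}$, assumed in \cite{Au93}, can be dropped for all continuous constraint maps exactly on the chordally polyhedral sets.
\end{remark}

Statement b) involves two regularity properties of $F$, one for the lower sections and one for the values.
Ky Fan's original hypotheses give only the first.
In \cite[Theorem 3.4]{CGP} the values are open, but $F$ is only lower semicontinuous and the constraint sets must have full dimension.
The domains on which these weaker assumptions work for every $K$ can also be determined.

\begin{theorem}\label{th:weaker}
Let $C\subseteq\R^n$ be nonempty, compact and convex.
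\begin{enumerate}
\item[\rm i)] Problem (\ref{eq:qep}) is solvable for all admissible $K$ and all $f$ upper semicontinuous in the first variable and quasiconvex in the second if and only if $\dim C\le1$.
\item[\rm ii)] Problem (\ref{eq:qep}) is solvable for all admissible $K$ and all $f$ such that $F$ is lower semicontinuous, with convex values open in $C$, if and only if $C$ is strictly convex.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.}
In both counterexamples we define $F$, with $x\notin F(x)$, and take $f:=-1$ on $\gph F$ and $f:=0$ elsewhere.

i) If $C\subseteq\R$, the convex set $F(x)$ lies on one side of $x$.
The map
\[
P(x):=\{y\in C:(y-x)(y'-x)>0\mbox{ for some }y'\in F(x)\}
\]
has convex values and open graph, and $x\notin P(x)\supseteq F(x)$.
So Proposition \ref{pr:glue} gives a solution.

If $\dim C\ge2$, after a translation $C$ contains a parallelogram $[0,e]+[0,e']$ with $e,e'$ linearly independent.
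Choose functionals $z,w$ with $z(e)=w(e')=1$ and $z(e')=w(e)=0$.
The moving segment $K(x):=\min\{1,z(x)_+\}\,e'+[0,e]$ has the fixed points $t(e+e')$, $0\le t\le1$.
Let $G(x)$ consist of the point $e$, if $z(x)<1$, and of the points $se'$ such that
\[
0\le s\le1,\qquad z(x)>0,\qquad w(x)>s(1-z(x)).
\]
The map $G$ has open lower sections, and hence so has $F(x):=\conv G(x)$.
Thus $f$ is upper semicontinuous in $x$ and quasiconvex in $y$.

Suppose that $x$ is a convex combination of points of $G(x)$.
The weight of $e$ equals $z(x)$, and it cannot be $1$ because $e\in G(x)$ requires $z(x)<1$.
The remaining points $s_je'$ have total weight $1-z(x)>0$, so $w(x)\le(1-z(x))\max_js_j<w(x)$.
This is absurd, and so $x\notin F(x)$.
Finally, $F(x)\cap K(x)$ contains $e$ if $x=0$, and contains $te'$ if $x=t(e+e')$ with $0<t\le1$.

ii) Let $C$ be strictly convex, $x\in\fix K$ and $y\in F(x)\cap K(x)$.
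Moving $y$ slightly towards $x$, we may assume that $y$ is not extreme, that is, $y\in\ri C$.
Then $F(x)$ contains a simplex of full dimension with $y$ in its relative interior.
All simplices obtained by moving its vertices slightly within $\aff C$ contain a fixed neighborhood of $y$ in $C$.
By lower semicontinuity and convexity, so does $F(x')$ for $x'$ near $x$ (compare \cite[Proposition 2]{Zh95}).
Hence Proposition \ref{pr:glue} applies.

If $C$ is not strictly convex, after a translation there are $e\ne0$ with $[-e,e]\subseteq C$ and a linear functional $\ell$ which is nonnegative on $C$ and not identically zero there.
In particular $\ell(e)=0$.
Take $z$ with $z(e)=1$, and put $\sigma(x):=1$ if $z(x)\le0$ and $\sigma(x):=-1$ otherwise.
Define $K(x):=[-e,e]$, $F_0(x):=\{y\in C:\ell(y)>\ell(x)\}$ and
\[
F(x):=\begin{cases}F_0(x)&\mbox{if }\ell(x)>0,\\ F_0(x)\cup\{y\in C:\sigma(x)z(y-x)>0\}&\mbox{if }\ell(x)=0.\end{cases}
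\]
The set $F(x)$ is open in $C$ and omits $x$, and it is convex because $\ell\ge0$ on $C$.
Since $F_0$ has open graph and $F_0(x)\subseteq F(x)\subseteq\cl F_0(x)$, the map $F$ is lower semicontinuous.
However, $\sigma(x)e\in F(x)\cap K(x)$ for every $x\in\fix K$.
\qed
\medskip

We finish with abstract economies.
Shafer and Sonnenschein \cite{ShSo75} proved that equilibria exist for continuous constraints and preferences with open graphs, and Bergstrom, Parks and Rader \cite{BePaRa76} studied when open sections imply an open graph.
The next result tells when open sections are enough for an equilibrium.

\begin{corollary}\label{cor:games}
For nonempty compact convex sets $C_i\subseteq\R^{n_i}$, $i=1,\dots,N$, the following are equivalent.
\begin{enumerate}
\item[\rm a)] Every $C_i$ is chordally polyhedral.
\item[\rm b)] An equilibrium exists whenever $K$ is admissible and each $P_i$ has open lower sections and convex values open in $C_i$.
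\item[\rm c)] The same holds when, in addition, $K$ has closed graph.
\end{enumerate}
\end{corollary}
\noindent{\bf Proof.}
Theorem \ref{th:existence} shows that a) implies b), and c) is a special case of b).
Suppose that $C_1$, say, is not chordally polyhedral.
Let $K'$ and $g$ be a moving segment and a bifunction on $C_1$ that violate statement f) of Theorem \ref{th:main}.
Put $K_1(x):=K'(x_1)$ and $P_1(x):=\{y\in C_1:g(x_1,y)<0\}$.
For $i>1$ put $K_i(x):=C_i$ and $P_i(x):=\emptyset$.
This economy satisfies the hypotheses of c) and has no equilibrium.
\qed
\medskip

The condition bears on the factors and not on their product.
For instance, two players choosing from discs always have an equilibrium under the hypotheses of b).
By Remark \ref{re:product}, however, the product of the two discs carries unsolvable quasiequilibrium problems of the kind described in Theorem \ref{th:main}.

\section{Conclusions}

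With a fixed constraint set, the Ky Fan inequality is insensitive to the geometry of the domain.
With a moving constraint and a bifunction that is upper semicontinuous in one variable and convex in the other, it holds exactly on the chordally polyhedral sets.
If convexity is relaxed to quasiconvexity, only segments and points remain.
In $\R^n$, if $F$ is merely lower semicontinuous with open convex values, the strictly convex sets remain.
Outside these classes some further assumption, such as joint semicontinuity or condition iii) of Theorem \ref{th:existence}, is unavoidable.

Two questions are not settled here.
We have not described the infinite dimensional sets on which statement f) of Theorem \ref{th:main} holds, since the convex function in our counterexample is discontinuous.
We have also used local convexity, which Ky Fan's theorem does not need.

\end{document}
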